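# A Short Proof of the Consistency of Bias-Eliminated Camera Pose Estimation from Points and Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A camera pose can be estimated from $n$ point and $m$ line correspondences by minimizing an algebraic cost from which the noise bias has been removed. The central theorem of Zeng et al. on FUSE-PnPL states that this estimate is $\sqrt{n+m}$-consistent. We give a short and complete proof. One variance identity handles both points and lines, and one inequality compares the cost of an arbitrary pose with that of the true pose. The inequality yields the existence of the estimate and an explicit error bound, with no perturbation analysis of the minimizer. We make the required regularity conditions explicit and show by example that noise-free uniqueness alone is insufficient. We also give brief proofs for the noise variance estimates and for the Gauss-Newton refinement, whose efficiency claim needs a correction when a positive fraction of the features are lines.

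## I. Introduction

### A. Background

A calibrated camera can be localized by matching image points and line segments to known 3D landmarks. Clearing denominators in the projection equations gives residuals that are linear in the pose. Their coefficients are noisy, however, so least squares is generally biased even with infinitely many features.

FUSE-PnPL [1] subtracts this bias and minimizes the corrected cost over Cayley–Gibbs–Rodrigues (CGR) parameters. Theorem 1 of [1] asserts that the error is $O_p(1/\sqrt{n+m})$. This is the main result proved there. The subsequent statement about one Gauss-Newton (GN) step is quoted from [2], [3] and takes that theorem as its hypothesis.

The argument in [1] has four stages:

1. It establishes uniqueness for two noise-free problems.
2. It debiases three block matrices.
3. It carries their errors through a Schur complement to a quartic polynomial.
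4. It passes from that polynomial to its minimizer, and then to the pose.

The last stage is inferred from uniqueness, which does not by itself give a rate. The usual way to complete it is to confine the minimizer to a bounded set, prove that it converges, and linearize the stationarity equations, all uniformly in the number of features. We avoid this route.

### B. Related work

**Bias-eliminated pose estimation:** CPnP [4] and its relatives [5], [6] drop the rotation constraint in their first step. Their estimates are closed-form solutions or eigenvectors, so their proofs do not apply to the constrained estimate of [1]. The same is true of the linear differential estimator in [7]. Recent work [8] proves the stability of a convex relaxation under moderate noise, which is a different question from the large-sample rate.

**Corrected costs:** Replacing a cost by an unbiased estimate of its noise-free value is the corrected-score method [9]. Kukush, Markovsky, and Van Huffel [10] applied it to the bilinear epipolar residual, and our treatment of lines uses the same idea.

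**Error bounds from growth:** It is standard that quadratic growth controls the displacement of a minimizer [11]. The closest precedent for our argument is due to Loh and Wainwright [12], who bound every global minimizer of a bias-corrected, possibly indefinite quadratic cost by comparing it with the truth. Our contribution is to make this comparison work globally for the CGR-weighted cost, by means of a trace identity.

### C. Main results

The contributions are as follows.

(i) We prove Theorem 1 of [1] for the same estimator, with the minimum taken over all CGR vectors and with any proportion of points and lines. One identity replaces the second stage above, and one inequality replaces the third and fourth. The entire proof is in Appendices A–C.

(ii) We prove the consistency of the noise variance estimates by a two-sided bound on a Rayleigh quotient. The pose theorem then extends to unknown variances.

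(iii) We derive the effect of one GN step. It matches the maximum likelihood (ML) estimate when the fraction of lines tends to zero, and a modified step does so in general.

## II. Preliminaries

### A. Notations

We write $x^h=[x^\top\ 1]^\top$ and $E=[e_1\ e_2]^\top$, where $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The matrix $s^\wedge$ satisfies $s^\wedge y=s\times y$. All norms are Euclidean or Frobenius, and a quadratic form is identified with its symmetric matrix. The superscript $o$ marks true or noise-free values. We put $N=n+m$, and the positive constants $c,c',C$ do not depend on $n$ or $m$.

### B. Two facts from probability

If $x$ has mean $x^o$ and covariance $\sigma^2I$, then for fixed $A$ and $b$,

$$
\mathbb E\|Ax+b\|^2=\|Ax^o+b\|^2+\sigma^2\|A\|^2. \tag{1}
$$

By Chebyshev's inequality, an average of $k$ independent terms with uniformly bounded second moments differs from its mean by $O_p(k^{-1/2})$.

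### C. Rigid transformation

A *pose* is a matrix $T=[R\ \ t]$ with $R\in\mathrm{SO}(3)$ and $t\in\mathbb R^3$. Every rotation other than a half-turn has a unique CGR vector $g\in\mathbb R^3$, defined by

$$
wR=\bar R(g)\triangleq(1-\|g\|^2)I+2g^\wedge+2gg^\top,\qquad w=1+\|g\|^2 .
$$

Since $\operatorname{tr}\bar R(g)=4-w$, we have the trace identity

$$
1/w=(1+\operatorname{tr}R)/4. \tag{2}
$$

We call $Z=wT=[\bar R(g)\ \ \tau]$, where $\tau=wt$, the *scaled pose*, and we write $z=\operatorname{vec}(Z)$.

## III. Problem formulation

### A. Point and line measurement models

The $i$-th 3D point $X_i$ has image $x_i^o$, so that $T^oX_i^h$ is parallel to $(x_i^o)^h$. The $j$-th 3D line passes through $P_j$ and $Q_j$, and its image passes through $p_j^o$ and $q_j^o$. These two pairs need not correspond.

The measurements $x_i,p_j,q_j$ are the noise-free image points plus independent noises. The noise law is $\mathcal N(0,\sigma_p^2I_2)$ for $x_i$ and $\mathcal N(0,\sigma_l^2I_2)$ for $p_j,q_j$, with $\sigma_p,\sigma_l>0$.

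For a point $Y\in\mathbb R^3$ in the camera frame, the algebraic residuals are

$$
\rho(x,Y)=Y_3x-EY,\qquad \delta(p,q,Y)=(p^h\times q^h)^\top Y .
$$

### B. Bias-eliminated estimator

Define the corrected squared residuals

$$
\begin{aligned}
\phi_\sigma(x,Y)&=\|\rho(x,Y)\|^2-2\sigma^2Y_3^2,\\
\psi_\sigma(p,q,Y)&=\delta(p,q,Y)^2-\sigma^2\|\rho(q,Y)\|^2-\sigma^2\phi_\sigma(p,Y).
\end{aligned}
$$

They give a quadratic form on $3\times4$ matrices:

$$
f(Z)=z^\top Mz=\frac1N\Big[\sum_{i=1}^n\phi_{\sigma_p}(x_i,ZX_i^h)+\sum_{j=1}^m\ \sum_{X\in\{P_j,Q_j\}}\psi_{\sigma_l}(p_j,q_j,ZX^h)\Big].
$$

Let $f^o(Z)=z^\top M^oz$ be the same expression with noise-free measurements and zero variances. It is a sum of squares that vanishes at $T^o$. Hence $M^o\succeq0$ and $M^o\operatorname{vec}(T^o)=0$.

Split $M$ into blocks $M_{AA},M_{AB},M_{BB}$ according to $z=(\operatorname{vec}\bar R,\tau)$. These are exactly the bias-eliminated matrices of [1]. For points this is immediate. For lines, the term subtracted from $\delta^2$ is

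$$
Y^\top\begin{bmatrix}2\sigma^2I_2&-\sigma^2(p+q)\\-\sigma^2(p+q)^\top&\sigma^2(\|p\|^2+\|q\|^2)-2\sigma^4\end{bmatrix}Y,
$$

and the middle matrix is the one denoted by $\Delta\mathbf L_j$ in [1]. The estimator of [1] is

$$
\begin{aligned}
\hat g&\in\arg\min_{g\in\mathbb R^3}\ \operatorname{vec}(\bar R(g))^\top\big(M_{AA}-M_{AB}M_{BB}^{-1}M_{AB}^\top\big)\operatorname{vec}(\bar R(g)),\\
\hat\tau&=-M_{BB}^{-1}M_{AB}^\top\operatorname{vec}(\bar R(\hat g)),\qquad
\hat T=[\hat R\ \ \hat t]=\frac{[\bar R(\hat g)\ \ \hat\tau]}{1+\|\hat g\|^2}.
\end{aligned}\tag{3}
$$

If $M_{BB}\succ0$, completing the square in $\tau$ shows that (3) is the same as minimizing $f$ over all scaled poses.

### C. Assumptions

**Assumption 1 (Boundedness).** The points $X_i,P_j,Q_j,x_i^o,p_j^o,q_j^o$ are uniformly bounded, and $R^o$ is not a half-turn.

Both conditions are implicit in [1], whose proof needs uniformly bounded variances and a true CGR vector.

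**Assumption 2 (Identifiability).** Every limit point $f^*$ of the forms $f^o$, as $N\to\infty$, has the following properties:

- (a) $T^o$ is the only pose at which $f^*$ vanishes.
- (b) $f^*([R^os^\wedge\ \ u])>0$ for all $(s,u)\in\mathbb R^6\setminus\{0\}$.

Part (a) is the identifiability assumption of [1], imposed in the limit. Part (b) says that the Jacobian of the residuals keeps rank six. The forms $f^o$ are not required to converge.

**Remark 1.** The only explicit geometric hypothesis in [1] is uniqueness of the noise-free pose in a generic configuration. Assumption 2 spells out the regularity that has to accompany it. Appendix F shows that the theorem is false if uniqueness is imposed only at each finite $N$, and also false if (b) is omitted.

## IV. Consistency of the estimator

We begin with the noise-free cost.

**Lemma 1.** *Under Assumptions 1 and 2, there is $\kappa>0$ such that, for all large $N$ and all poses $T$,*

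$$
f^o(T)\ge\kappa\|T-T^o\|^2 .
$$

Appendix A contains the proof. Next, put $\varepsilon=\|M-M^o\|$.

**Lemma 2.** *Under Assumption 1, $\mathbb EM=M^o$ and $\varepsilon=O_p(N^{-1/2})$.*

Appendix B contains the proof. With $\beta=1+\|Z^o\|$, the main theorem reads as follows.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N$ be large. On the event $\varepsilon\le\kappa/(2\beta^2)$, whose probability tends to one, problem (3) has a solution, and every solution satisfies*

$$
\|\hat T-T^o\|\le\frac{4\beta^2}{\kappa}\,\varepsilon. \tag{4}
$$

*In particular,*

$$
\hat R=R^o+O_p(1/\sqrt{n+m}),\qquad \hat t=t^o+O_p(1/\sqrt{n+m}).
$$

Appendix C contains the proof. The bound (4) is deterministic and holds for any symmetric matrix $M$, so unknown variances are easily accommodated.

**Corollary 1.** *The rate in Theorem 1 is unchanged if $\sigma_p^2$ and $\sigma_l^2$ are replaced by $\sqrt n$- and $\sqrt m$-consistent estimates.*

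Indeed, the substitution changes $M$ by $\frac nNO_p(n^{-1/2})+\frac mNO_p(m^{-1/2})=O_p(N^{-1/2})$.

It remains to supply such estimates. Let $L_j=[(P_j\times Q_j)^\top\ (Q_j-P_j)^\top]^\top$. For $Z\in\mathbb R^{3\times4}$ and $\Theta\in\mathbb R^{3\times6}$, define

$$
\begin{aligned}
H_p(Z)&=\tfrac1n\textstyle\sum_i\|\rho(x_i,ZX_i^h)\|^2,&
S_p(Z)&=\tfrac2n\textstyle\sum_i(e_3^\top ZX_i^h)^2,\\
H_l(\Theta)&=\tfrac1m\textstyle\sum_j\big[(p_j^{h\top}\Theta L_j)^2+(q_j^{h\top}\Theta L_j)^2\big],&
S_l(\Theta)&=\tfrac2m\textstyle\sum_j\|E\Theta L_j\|^2 .
\end{aligned}
$$

For each feature type, let $\hat\sigma^2$ be the infimum of $H/S$ over the set where $S>0$. When $H\succ0$, this equals $1/\lambda_{\max}(H^{-1}S)$, the estimate used in [4] for points and in [1] for lines.

**Theorem 2.** *Let Assumption 1 hold. If $\frac1m\sum_jL_jL_j^\top\succeq cI$, then $\hat\sigma_l^2=\sigma_l^2+O_p(m^{-1/2})$. If $\frac1n\sum_iX_i^hX_i^{h\top}\succeq cI$, then $\hat\sigma_p^2=\sigma_p^2+O_p(n^{-1/2})$.*

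Appendix D contains the proof. The two conditions are uniform versions of what is needed for $H^{-1}$ to exist: if the Gram matrix is singular, then so is $H$, whatever the measurements.

## V. Gauss-Newton refinement

This section is not used in the proof of Theorem 1. It examines the consequence drawn from that theorem in [1].

Use the coordinates $\theta=(s,u)\mapsto T=[R^o\exp(s^\wedge)\ \ t^o+u]$, and put $\bar l_j=TP_j^h\times TQ_j^h$. There are $2N$ scalar residuals $r_k(\theta)$:

- Each point contributes the two coordinates of its reprojection error, divided by $\sigma_p$.
- Each line contributes $p_j^{h\top}\bar l_j/(\sigma_l\|E\bar l_j\|)$ and the same expression for $q_j$.

The line weights vary with the pose, as in Section VI of [1]. The cost $\ell=\frac1{2N}\sum_kr_k^2$ is then the ML cost after the endpoint positions along each line have been optimized out. Every residual has the form

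$$
r_k(\theta)=a_k(\theta)+\nu_k(\theta)^\top\xi_k,\qquad a_k(0)=0,\quad\|\nu_k(\theta)\|=1, \tag{5}
$$

with independent $\xi_k\sim\mathcal N(0,I_2)$. For a line, $\nu_k$ is the unit normal of its projection. For a point, $\nu_k$ is constant and the unused component of $\xi_k$ is a dummy variable.

Let $J_k$ be the Jacobian of $\nu_k$, and define

$$
W(\theta)=\tfrac1N\textstyle\sum_k\nabla r_k\nabla r_k^\top,\qquad
F=\tfrac1N\sum_k\nabla a_k\nabla a_k^\top\big|_{0},\qquad
K=\tfrac1N\sum_kJ_k^\top J_k\big|_{0}.
$$

With the endpoint positions treated as nuisance parameters, the Cramér–Rao bound (CRB) is $F^{-1}/N$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that the true point depths, the true values of $\|E\bar l_j\|$, and $\lambda_{\min}(F)$ are bounded away from zero. Let $\theta^{\rm ML}$ be a consistent stationary point of $\ell$, let $\tilde\theta=O_p(N^{-1/2})$, and put $\theta^{\rm GN}=\tilde\theta-W(\tilde\theta)^{-1}\nabla\ell(\tilde\theta)$. Then*

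$$
\theta^{\rm GN}-\theta^{\rm ML}=(F+K)^{-1}K(\tilde\theta-\theta^{\rm ML})+o_p(N^{-1/2}). \tag{6}
$$

*Moreover, $\theta^{\rm ML}=-F^{-1}\nabla\ell(0)+o_p(N^{-1/2})$, and the leading term has mean zero and covariance $F^{-1}(F+K)F^{-1}/N$.*

Appendix E contains the proof, which is the classical one-step argument [2]. As in [1], consistency of the ML estimate is taken as given.

Since $K=O(m/N)$, Theorems 1 and 3 give ML equivalence and the CRB as asymptotic covariance whenever $m/N\to0$. For arbitrary $m$, ML equivalence holds if $W$ is replaced by $W-K$, both evaluated at $\tilde\theta$.

**Remark 2.** The term $K$ cannot be ignored in general. Let $\theta_0$ be the direction of a unit-speed roll about the optical axis. A roll turns every image line at unit speed, so $\theta_0^\top K\theta_0=2m/N$. Suppose that $m/N$ stays away from zero. By (6), the $\sqrt N$-consistent start $\tilde\theta=\theta^{\rm ML}+\theta_0/\sqrt N$ then violates the conclusion of Theorem 3 of [1]. The ML covariance also exceeds the CRB, as is familiar in errors-in-variables regression [13]. Both effects are small at low noise, because $F$ scales inversely with the variances while $K$ does not depend on them.

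## VI. Conclusion

The consistency of the FUSE-PnPL initial estimate follows from the unbiasedness of its cost, the quadratic growth of the noise-free cost, and one comparison with the true pose. The CGR weight causes no difficulty, because its reciprocal is an affine function of the rotation. The same comparison proves that the estimate exists and bounds its error explicitly.

## Appendix A. Proof of Lemma 1

Note that $f^o(T)=f^o(T-T^o)$. If the lemma fails, then along a subsequence there are poses $T_N\neq T^o$ with

$$
f^o(U_N)\to0,\qquad U_N=\frac{T_N-T^o}{\|T_N-T^o\|}.
$$

Pass to a further subsequence on which $f^o\to f^*$ and $U_N\to U$, and on which $T_N$ either converges or tends to infinity. Then $\|U\|=1$ and $f^*(U)=0$.

If $T_N\to T\ne T^o$, then $f^*(T)=f^*(T-T^o)=0$, contrary to Assumption 2(a). If $T_N\to T^o$, then $U$ is tangent to the set of poses at $T^o$, so $U=[R^os^\wedge\ \ u]$. If $T_N$ tends to infinity, then $U=[0\ \ u]$, because rotations are bounded. The last two cases contradict Assumption 2(b). ∎

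## Appendix B. Proof of Lemma 2

Fix $Y$ and omit it from the notation. By (1), $\mathbb E\phi_\sigma(x)=\|\rho(x^o)\|^2$.

The residual $\delta(p,q)=p^{h\top}(q^h\times Y)$ is affine in $p$. Its gradient $E(q^h\times Y)$ is $\rho(q)$ turned through a right angle. Likewise, $\delta$ is affine in $q$ with a gradient of norm $\|\rho(p)\|$. Applying (1) first to $p$ and then to $q$ gives

$$
\mathbb E\big[\delta(p,q)^2-\sigma^2\|\rho(q)\|^2\big]=\mathbb E\,\delta(p^o,q)^2=\delta(p^o,q^o)^2+\sigma^2\|\rho(p^o)\|^2 .
$$

The last term equals $\sigma^2\mathbb E\phi_\sigma(p)$, so $\mathbb E\psi_\sigma(p,q)=\delta(p^o,q^o)^2$. Thus $\mathbb EM=M^o$.

Each entry of $M$ is an average of $N$ independent polynomials in the noise, of degree at most four and with bounded coefficients. Chebyshev's inequality gives $\varepsilon=O_p(N^{-1/2})$. ∎

## Appendix C. Proof of Theorem 1

For a scaled pose $Z=wT$, put $d=w\|T-T^o\|$. By (2), $w-w^o=\frac14ww^o\operatorname{tr}(R^o-R)$. Hence

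$$
Z-Z^o=w(T-T^o)+\tfrac14w\operatorname{tr}(R^o-R)\,Z^o .
$$

Since $|\operatorname{tr}(R^o-R)|\le\sqrt3\,\|T-T^o\|$, it follows that $\|Z-Z^o\|\le\beta d$ and $\|Z+Z^o\|\le\beta(d+2)$.

Lemma 1 gives $f^o(Z)=w^2f^o(T)\ge\kappa d^2$, while $f^o(Z^o)=0$. Therefore, when $\varepsilon\le\kappa/(2\beta^2)$,

$$
\begin{aligned}
f(Z)-f(Z^o)&=f^o(Z)+(z-z^o)^\top(M-M^o)(z+z^o)\\
&\ge\kappa d^2-\varepsilon\beta^2d(d+2)\ \ge\ \frac\kappa2\,d\Big(d-\frac{4\beta^2\varepsilon}{\kappa}\Big).
\end{aligned}\tag{7}
$$

As $(g,\tau)$ tends to infinity, so do $\|Z\|$, $d$, and the right side of (7). Thus $f$ attains its minimum over scaled poses. Letting $\tau$ alone tend to infinity shows that $M_{BB}\succ0$, so the minimizers are exactly the solutions of (3).

At a minimizer the left side of (7) is nonpositive, so $d\le4\beta^2\varepsilon/\kappa$. Since $w\ge1$, this proves (4). Lemma 2 gives the probability statement and the rate. ∎

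## Appendix D. Proof of Theorem 2

Consider lines first, and drop the subscript $l$. By (1),

$$
\bar H\triangleq\mathbb EH=H^o+\sigma^2S,
$$

where $H^o\succeq0$ vanishes at $\Theta^o=[R^o\ \ t^{o\wedge}R^o]$. Chebyshev's inequality gives $\|H-\bar H\|=O_p(m^{-1/2})$.

Every $a\in\mathbb R^3$ satisfies $|a_3|\le|a^\top(p_j^o)^h|+\|p_j^o\|\,\|Ea\|$, and hence

$$
\|a\|^2\le C\big[(a^\top(p_j^o)^h)^2+2\sigma^2\|Ea\|^2\big].
$$

Taking $a=\Theta L_j$ and averaging gives $\bar H\succeq c'I$. In particular $S(\Theta^o)>0$, so the infimum of $\bar H/S$ equals $\sigma^2$. With $\eta=\|H-\bar H\|/c'$, we have

$$
(1-\eta)\bar H\preceq H\preceq(1+\eta)\bar H .
$$

Dividing by $S$ and taking infima gives $|\hat\sigma^2-\sigma^2|\le\eta\sigma^2$ whenever $\eta<1$.

For points, repeat the argument with $T^o$ in place of $\Theta^o$ and $a=ZX_i^h$, using $\|Ea\|\le\|\rho(x_i^o,a)\|+\|x_i^o\|\,|a_3|$. ∎

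## Appendix E. Proof of Theorem 3

On a fixed ball around zero, $a_k$ and $\nu_k$ have uniformly bounded derivatives up to order three. Hence $\nabla^2\ell$ and $W$ are Lipschitz there, with constant $\frac CN\sum_k(1+\|\xi_k\|^2)=O_p(1)$.

By (5), $\mathbb E\ell=1+\frac1{2N}\sum_ka_k^2$. Thus $\mathbb E\nabla\ell(0)=0$ and $\mathbb E\nabla^2\ell(0)=F$. Also $\nabla r_k=\nabla a_k+J_k^\top\xi_k$, so $\mathbb EW(0)=F+K$. By Chebyshev's inequality, $\nabla\ell(0)=O_p(N^{-1/2})$, and uniformly on any ball of radius $o_p(1)$ around zero,

$$
\nabla^2\ell=F+o_p(1),\qquad W=F+K+o_p(1).
$$

Integrating the Hessian along segments gives

$$
0=\nabla\ell(0)+(F+o_p(1))\theta^{\rm ML},\qquad
\nabla\ell(\tilde\theta)=(F+o_p(1))(\tilde\theta-\theta^{\rm ML}).
$$

The first equation is the stated expansion of $\theta^{\rm ML}$. Substituting the second into the GN step gives (6), because $I-(F+K)^{-1}F=(F+K)^{-1}K$. With $W-K$ in place of $W$, the same substitution leaves only $o_p(N^{-1/2})$.

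Finally,

$$
\nabla\ell(0)=\tfrac1N\textstyle\sum_k(\nu_k^\top\xi_k)(\nabla a_k+J_k^\top\xi_k).
$$

Differentiating $\|\nu_k\|^2=1$ gives $J_k^\top\nu_k=0$. The two factors in each summand are therefore independent, and the covariance is $(F+K)/N$. ∎

Two implementation details of [1] do not affect (6). Centering the coordinates at $\tilde\theta$ changes the result by $O_p(1/N)$, since GN is invariant under affine changes of coordinates. Using consistent variance estimates changes it by $o_p(N^{-1/2})$, since the point and line parts of $\nabla\ell(\tilde\theta)$ are each $O_p(N^{-1/2})$.

## Appendix F. Two examples concerning Assumption 2

Both examples have $m=0$.

**Uniqueness at each $N$ is insufficient.** Take six generic points, so that the equations $\rho(x_i^o,ZX_i^h)=0$, $i\le6$, have rank eleven. Put all later points on one bounded 3D segment, and obtain $T'$ from $T^o$ by a small rotation about that segment. The rank condition is open, so the noise-free pose is unique for all $n\ge6$, whether the truth is $T^o$ or $T'$.

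The two laws of the infinite data sequence differ only in the means of six Gaussian vectors. They are mutually absolutely continuous, so no estimator is consistent under both.

**Part (b) cannot be omitted.** We use a twisted cubic through the camera center, a classical critical curve [14]. Let $T^o=[I\ \ 0]$, and let $X_i=X(\mu_i)$, where $\mu_i$ cycles through $1,\dots,6$ and

$$
X(\mu)=\Big(\frac{-\mu}{1+\mu^2},\ \frac1\mu,\ \frac1{1+\mu^2}\Big)^{\!\top}.
$$

Put $u=(-1,1,0)^\top$, $V=[e_2^\wedge\ \ u]$, and $v=\operatorname{vec}(V)$. Then $VX(\mu)^h=\mu X(\mu)$. Hence $M^ov=0$, and (b) fails.

To verify (a), put $\gamma=(-\mu^2,1+\mu^2,\mu)^\top$ and $\Gamma=(\gamma^\top,\mu+\mu^3)^\top=\mu(1+\mu^2)X^h$. Suppose that $f^*(Z)=0$. The polynomial vector $Z\Gamma\times\gamma$ has degree at most five and six zeros, so it vanishes identically. The entries of $\gamma$ are coprime, so $Z\Gamma=(a+b\mu)\gamma$ for some scalars $a,b$. The entries of $\Gamma$ are linearly independent, so $Z=aT^o+bV$. The block $aI+be_2^\wedge$ is a rotation only when $(a,b)=(1,0)$, which proves (a).

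Now suppose that (3) were $\sqrt n$-consistent. Then $\hat z=z^o+O_p(n^{-1/2})$. The derivative of $z$ at the estimate, in the direction $(e_2/2,u)$ of the parameters $(g,\tau)$, is $\hat v=v+O_p(n^{-1/2})$. A solution of (3) is stationary for $f$, and $M^ov=M^oz^o=0$. Lemma 2 therefore gives

$$
0=\hat v^\top M\hat z=(\hat v-v)^\top M^o(\hat z-z^o)+\hat v^\top(M-M^o)\hat z=v^\top Mz^o+O_p(1/n).
$$

On the other hand,

$$
v^\top Mz^o=\frac1n\sum_{i=1}^n\frac{\mu_i}{(1+\mu_i^2)^2}\big(\|x_i-x_i^o\|^2-2\sigma_p^2\big).
$$

By the central limit theorem, $\sqrt n\,v^\top Mz^o$ has a nondegenerate normal limit. This is a contradiction.
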